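# Exact Approximation Thresholds for Stochastic Service Provision with Fixed Charge Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service provider must load software onto the nodes of a network before demand is known, choosing at most one version of each subservice on each node. When demand has been observed, he decides which of the loaded subservices to install and how much demand to meet. Installation uses capacity and carries a fixed charge. The second stage is thus a network form of the fixed charge service provision problem of Dye, Stougie and Tomasgard. Uncertainty is given by an explicit list of scenarios, and each node has a fixed number $D$ of resources.

This paper determines how well the problem can be approximated. For any fixed number of nodes the threshold is $1/(D+1)$, with fixed charges of either sign. When the number of nodes is part of the input and fixed charges are nonnegative, it is $1-e^{-1/(D+1)}$. For one resource these values are $1/2$ and $1-e^{-1/2}\approx 0.393$. Randomized polynomial time algorithms come arbitrarily close to both thresholds, and exceeding either by a constant is NP-hard.

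The algorithms are based on scenario decomposition. Their analysis shows that making the decisions for different subservices independent loses at most a factor $D+1$, although the recourse is not submodular. Without storage limits, $D+1$ is also the exact worst case duality gap of the decomposition.

**Keywords:** service provision, stochastic integer programming, scenario decomposition, correlation gap, approximation algorithms, hardness of approximation.

## 1 Introduction

Services in a telecommunication network with distributed processing are built from software applications called *subservices*. A subservice takes up some node capacity as soon as it is installed, and more for each request it handles. Dye, Stougie and Tomasgard [7] study which subservices to install on one node when demand is known and each installation has a fixed charge. They give a fully polynomial time approximation scheme for this problem, (FSP). Their purpose is to use it inside a scenario decomposition, with dual prices acting as fixed charges. They leave open whether such a decomposition can solve or bound hard stochastic problems.

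This paper gives an exact worst case answer for the stochastic problem that has (FSP), extended to a network, as its second stage. The slow decision is which software to *load* on each node, and it is taken before demand is known. Installation and the allocation of capacity are decided afterwards. Both stages have integer variables.

To formalize the model, there are $m$ nodes and $n$ subservices. Node $i$ has storage $B_i$ and a vector $S_i>0$ of capacities for $D$ resources. Subservice $j$ is available on node $i$ in a finite set $V_{ij}$ of *versions*, which may be implementations or configurations. These sets are disjoint, and $V_i=\bigcup_j V_{ij}$.

Customers are divided into *classes*, each requesting one subservice. Class $\ell$ has demand $d_\ell$ and unit profit $q_\ell$. Version $v$ takes storage $b_v$ and can serve a set $L(v)$ of classes of its subservice. This set may reflect both compatibility and customer location. If installed, the version earns a fixed charge $c_v$ and uses a resource vector $r_v$, its *installation requirement*. It uses a further vector $a_v$ per unit of demand met.

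Let $z_v$ indicate that $v$ is loaded, and let scenario $k$ have probability $p_k$. The network service provision problem (NSP) is

$$
\begin{array}{rll}
\pi^{OPT}=\max & \sum_k p_kQ_k(z) &\\
\text{s.t.} & \sum_{v\in V_i} b_vz_v\le B_i & \forall i,\\
& \sum_{v\in V_{ij}} z_v\le 1 & \forall i,j,\\
& z_v\in\{0,1\} & \forall v.
\end{array}\tag{1}
$$

With $w_v$ indicating installation and $x_{v\ell}$, $\ell\in L(v)$, giving demand met, the second stage is

$$
\begin{array}{rll}
Q_k(z)=\max & \sum_v c_vw_v+\sum_{v,\ell}q_\ell x_{v\ell} &\\
\text{s.t.} & \sum_{v\in V_i}\big(r_vw_v+a_v\sum_\ell x_{v\ell}\big)\le S_i & \forall i,\\
& \sum_v x_{v\ell}\le d_\ell & \forall \ell,\\
& 0\le x_{v\ell}\le d_\ell w_v & \forall v,\ell,\\
& w_v\le z_v,\quad w_v\in\{0,1\} & \forall v.
\end{array}\tag{2}
$$

The data $c,q,r,a,d,S$ may all depend on $k$. With one node, one resource, $a_v=1$, and one version and class per subservice, (2) is (FSP) on the loaded subservices.

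**Assumption 1** *The number $D\ge1$ is fixed and the scenarios are listed explicitly. All data are rational, and all except the fixed charges are nonnegative.*

A randomized algorithm has *ratio* $\alpha$ if it returns feasible decisions for both stages with expected profit at least $\alpha\pi^{OPT}$.

**Theorem 1** *For every fixed number of nodes and every $\epsilon>0$, (NSP) has a randomized polynomial time algorithm with ratio $1/(D+1)-\epsilon$. Approximating $\pi^{OPT}$ within $1/(D+1)+\epsilon$ is NP-hard, even for one node.*

**Theorem 2** *Let the number of nodes be part of the input and the fixed charges be nonnegative. For every $\epsilon>0$, (NSP) has a randomized polynomial time algorithm with ratio $1-e^{-1/(D+1)}-\epsilon$. Approximating $\pi^{OPT}$ within $1-e^{-1/(D+1)}+\epsilon$ is NP-hard.*

The hard instances have identical nodes, no storage limits and no fixed charges. For $D=1$ only their demands are random, while for $D\ge2$ the installation requirements are random too. They use several versions per subservice. With one version per subservice, one node and one resource, the threshold is still $1/2$ under the Small-Set Expansion Hypothesis (Theorem 4).

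Related problems have been studied in several settings. Dye, Stougie and Tomasgard [8] analyze heuristics for a single node problem in which installation precedes demand, so that the recourse is linear. Scenario decomposition for general stochastic integer programs is developed by Carøe and Schultz [4], and is analyzed on random packing instances by Dey, Molinaro and Xu [6]. For two-stage selection with a submodular profit and a matroid constraint in the second stage, Stan et al. [19] obtain ratio $(1-e^{-2})/2$. Exact thresholds are known for coverage and concave coverage problems [9, 2], where the objective is submodular. The functions $Q_k$ need not be submodular, even with one node and one resource.

The loss from replacing a joint distribution by the product of its marginals is the *correlation gap* of Agrawal et al. [1]. The closest earlier result is by Goemans and Pan [14]. They obtain the tight factor 2 for one knapsack whose items have fixed sizes and values and are either present or absent. Their tight example, one large item against many small ones, also underlies Section 5. The inequality needed here allows each subservice to take one of many mutually exclusive sizes and values, with several resources and nodes. The passage from ratio $\alpha$ on one node to $1-e^{-\alpha}$ on a network follows Calinescu et al. [3]. Theorem 2 shows that this further loss is unavoidable for (NSP).

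Section 2 proves the inequality and bounds the duality gap. Sections 3 and 4 give the two algorithms, and Section 5 gives the matching negative results.

## 2 Scenario decomposition

A *placement* of subservice $j$ is a nonempty set of its versions with at most one on each node. A first stage decision can be written as a set $y$ of placements, at most one per subservice. Let $y_j$ be the placement of $j$, or $\emptyset$ if there is none. Write $F(y)=\sum_kp_kQ_k(y)$, whether or not $y$ respects the storage limits.

In an optimal solution of (2), every installed version earns a nonnegative profit, since it could otherwise be removed. Hence $F(y)$ is a sum of nonnegative *contributions* of the placements in $y$. Any subset of $y$ earns at least the sum of its contributions.

Let $Z_0$ be the set of nonnegative vectors $(z_P)$ whose sum over the placements of each subservice is at most 1. For a polytope $Z\subseteq Z_0$ define

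$$
\begin{array}{rll}
\pi(Z)=\max & \sum_kp_k\sum_y\mu_{ky}Q_k(y)&\\
\text{s.t.}& \sum_y\mu_{ky}=1 & \forall k,\\
& \sum_{y\ni P}\mu_{ky}\le z_P & \forall k,P,\\
& \mu\ge0,\quad z\in Z.
\end{array}\tag{3}
$$

Giving a placement to a subservice that has none never lowers $Q_k$. The linking inequalities can therefore be made tight without loss. Without storage limits, $\pi(Z_0)$ is the Lagrangian bound obtained by giving each scenario its own copy of the placement variables [4]. On one node, placements are just versions.

The analysis of (3) rests on two facts about the ordinary knapsack problem. Let the items $j\in J$ have sizes $s_j\in[0,1]$ and values $g_j\ge0$. For $A\subseteq J$, let $\phi_A(t)$ be the largest value of a subset of $A$ with total size at most $t$.

**Definition 1** *The gain of item $j\in A$ up to capacity $T$, and the price of space $s$ for item $j$, are*

$$
G_j(A,T)=\max_{0\le t\le T}\{\phi_A(t)-\phi_{A\setminus j}(t)\},\qquad
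H_j(s)=\min_{s\le t\le1}\{\phi_{J\setminus j}(t)-\phi_{J\setminus j}(t-s)\}.
$$

The function $H_j$ does not depend on item $j$. Since $\phi_J(t)\ge g_j+\phi_{J\setminus j}(t-s_j)$ for $t\ge s_j$,

$$
g_j\le G_j(J,1)+H_j(s_j).\tag{4}
$$

**Lemma 1** $\sum_{j\in A}G_j(A,T)\le\phi_A(T)$.

*Proof.* Let $i\ne j$. Suppose item $i$ accounts for size $s$ and value $g$ in an optimal solution for $\phi_A(t)$, both zero if it is unused. Then

$$
\phi_A(t)=g+\phi_{A\setminus i}(t-s),\qquad \phi_{A\setminus j}(t)\ge g+\phi_{A\setminus\{i,j\}}(t-s).
$$

Subtracting shows that $G_j(A,T)\le G_j(A\setminus i,T)$ for every $T$.

Now use induction on $|A|$, the empty set being trivial. Let $t_j$ attain $G_j(A,T)$, and choose $i$ with $t_i$ largest. For $j\ne i$,

$$
G_j(A,T)=G_j(A,t_i)\le G_j(A\setminus i,t_i).
$$

By induction these terms sum to at most $\phi_{A\setminus i}(t_i)=\phi_A(t_i)-G_i(A,T)$. Finally, $\phi_A(t_i)\le\phi_A(T)$. ∎

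**Lemma 2** *If $A\subseteq J$ and the numbers $s'_j\ge0$, $j\in A$, sum to at most 1, then $\sum_{j\in A}H_j(s'_j)\le\phi_J(1)$.*

*Proof.* Let $s'_j\le t\le1$. Suppose item $j$ accounts for size $s$ and value $g$ in an optimal solution for $\phi_J(t-s'_j)$. Then $t-s\ge s'_j$, and

$$
\phi_J(t)\ge g+\phi_{J\setminus j}(t-s)\ge g+\phi_{J\setminus j}(t-s-s'_j)+H_j(s'_j)=\phi_J(t-s'_j)+H_j(s'_j).
$$

Apply this at the successive partial sums of the $s'_j$ and add. ∎

**Theorem 3** *Let $Y=(Y_1,\dots,Y_n)$ be a random first stage decision, ignoring storage limits. Let $X_1,\dots,X_n$ be independent, with $X_j$ distributed as $Y_j$. For any number of nodes and fixed charges of either sign,*

$$
\mathbb E\,Q_k(Y)\le(D+1)\,\mathbb E\,Q_k(X).
$$

*Proof.* Fix an optimal second stage solution for each value of $Y$. Let $\tau_j$ consist of $Y_j$ and the part of that solution concerning subservice $j$. Let $\tau'$ be independent of $\tau$, with independent coordinates and the same marginals. The placements in $\tau'$ may be taken as $X$.

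On node $i$, each $\tau_j$ defines a knapsack item. Its value $g_j(\tau_j)\ge0$ is the profit of $j$ on that node. Its size $s_j(\tau_j)$ is the largest fraction of any resource of the node that $j$ uses. Let $\phi^i(\tau')$ be the optimal value, at capacity 1, of the items defined by $\tau'$.

Suppose each node carries out only the items in its optimal knapsack. The capacity constraints hold by the definition of size. The demand constraints hold because all amounts for one subservice come from one feasible solution. Thus

$$
Q_k(X)\ge\sum_i\phi^i(\tau').\tag{5}
$$

Fix a node $i$, and compute $G_j=G_j(J,1)$ and $H_j$ from $\tau'$. Replacing $\tau'_j$ by $\tau_j$ changes neither the function $H_j$ nor the distribution of the vector. (This resampling device is familiar from the analysis of Bayesian auctions [5].) Applying (4) to the modified vector gives

$$
\mathbb E\,g_j(\tau_j)\le\mathbb E\,G_j+\mathbb E\,H_j(s_j(\tau_j)).
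$$

By Lemma 1, $\sum_jG_j\le\phi^i(\tau')$. Divide the subservices into $D$ groups according to a resource that attains $s_j(\tau_j)$. Since $\tau$ is feasible, the sizes in each group sum to at most 1. Lemma 2 then gives $\sum_jH_j(s_j(\tau_j))\le D\phi^i(\tau')$. Hence

$$
\mathbb E\sum_jg_j(\tau_j)\le(D+1)\,\mathbb E\,\phi^i(\tau').
$$

Summing over the nodes and using (5) proves the theorem. ∎

To *round* $z\in Z_0$, let each subservice independently take placement $P$ with probability $z_P$, and no placement with the remaining probability.

**Corollary 1** *If $(z,\mu)$ is feasible for (3) with value $\pi$, and $X$ is the rounding of $z$, then $\mathbb E\,F(X)\ge\pi/(D+1)$. Without storage limits,*

$$
\pi^{OPT}\le\pi(Z_0)\le(D+1)\pi^{OPT}.
$$

*Proof.* Make the linking inequalities tight and apply Theorem 3 in each scenario. ∎

Section 5 shows that the factor $D+1$ cannot be lowered, even for one node.

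## 3 Approximation with a fixed number of nodes

In this section $m$ is fixed, so there are polynomially many placements, and $\epsilon>0$ is small. Given prices $\lambda_P\ge0$ and a set of allowed placements, the *subproblem* of scenario $k$ is to maximize $Q_k(y)-\sum_{P\in y}\lambda_P$. As in [7], the prices act as fixed charges. The following scheme adapts the method of Frieze and Clarke [13].

**Lemma 3** *In polynomial time one can find $y$ and a second stage solution whose profit, net of prices, is at least $1-\epsilon$ times the subproblem optimum.*

*Proof.* An *option* for a subservice is a placement together with a subset of its versions to install, or else the empty choice. For a given option, the amounts $x_{v\ell}$ range over a polytope defined by the demand constraints. Resource use and net profit are affine on this polytope.

Let $\Pi$ be the optimum and $\Pi_1$ the best net profit from a single subservice, found by linear programming. Then $\Pi_1\le\Pi\le n\Pi_1$, and it may be assumed that $\Pi>0$. Put $h=\lceil2mD/\epsilon\rceil$ and guess $\theta$ with $\Pi/h\le\theta\le2\Pi/h$. All net profits in an optimal solution are nonnegative, so at most $h$ subservices earn more than $\theta$. Guess these subservices and fix their options.

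For every other subservice, restrict each option to net profit at most $\theta$ and allow convex combinations of the options. With a weight and separate amount variables for each option, this is a polytope whose vertices each use one option. Maximize total net profit over the product of the $n$ polytopes, subject to the $mD$ capacity constraints. For the correct guess the value is at least $\Pi$.

An optimal vertex lies in a face of the product of dimension at most $mD$. So at most $mD$ subservices mix options. Removing them loses at most $mD\theta\le\epsilon\Pi$. ∎

Lemma 3 gives a solution of (3) with value at least $(1-2\epsilon)\pi(Z)$ by the standard use of approximate separation, *cf.* [12]. The dual of (3) is

$$
\min_{\theta,\lambda\ge0}\Big\{\sum_kp_k\theta_k+\max_{z\in Z}\sum_{k,P}p_k\lambda_{kP}z_P\ :\ \theta_k\ge Q_k(y)-\sum_{P\in y}\lambda_{kP}\ \ \forall k,y\Big\}.
$$

Run the ellipsoid method with the objective bounded by a target $T$, using the solutions of Lemma 3 and their profits as cuts. If it stops at a point where no violated cut is found, then $(\theta/(1-\epsilon),\lambda)$ is dual feasible and $\pi(Z)\le T/(1-\epsilon)$. Otherwise the polynomially many solutions generated support a primal solution of value at least $T$. A search over $T$ gives the claim.

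Storage is handled by enumeration, in the manner of [15]. Let $b_i(P)$ be the storage that $P$ takes on node $i$, and put

$$
\gamma=\frac{\epsilon^4}{16m^3},\qquad h=\Big\lceil\frac{m}{\gamma\epsilon}\Big\rceil.
$$

For a feasible decision $y^0$, let $B'_i$ be the storage it leaves on node $i$. A placement is *light* if $b_i(P)\le\gamma B'_i$ for all $i$. Let $Z(y^0)$ consist of the $z\in Z_0$ that are supported on $y^0$ and the light placements, and satisfy

$$
\sum_{P\notin y^0}b_i(P)z_P\le(1-\epsilon)B'_i\qquad\forall i.
$$

The algorithm has three steps.

1. For every feasible $y^0$ with at most $h$ placements, solve (3) approximately over $Z(y^0)$. Keep the pair $(y^0,z)$ with the largest computed value.
2. Round $z$ to $X$. If $X\setminus y^0$ fits in the storage $B'$, load $X$. Otherwise load nothing.
3. Solve each second stage by Lemma 3, with zero prices and only the loaded placements allowed.

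**Lemma 4** *This algorithm has ratio $1/(D+1)-4\epsilon$.*

*Proof.* Let $y^0$ consist of the $h$ placements with the largest contributions in an optimal solution, or all of them if there are fewer. At most $m/\gamma$ of the other placements are not light, and each contributes at most $\pi^{OPT}/h$. Deleting them loses at most $\epsilon\pi^{OPT}$. Using what remains with probability $1-\epsilon$, and nothing otherwise, is feasible for (3) over $Z(y^0)$. Step 1 therefore finds a value of at least $(1-4\epsilon)\pi^{OPT}$. By Corollary 1,

$$
\mathbb E\,F(X)\ge\frac{1-4\epsilon}{D+1}\,\pi^{OPT}.
$$

For the pair kept in Step 1, let $W_i$ be the fraction of $B'_i$ used by $X\setminus y^0$, with $W_i=0$ if $B'_i=0$. It is a sum of independent terms in $[0,\gamma]$ with mean at most $1-\epsilon$. Its variance is thus at most $\gamma$, and $\mathbb EW_i^2\le2$. By Chebyshev's inequality, the event $\mathcal O$ that some $W_i$ exceeds 1 has probability at most $m\gamma/\epsilon^2$.

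Pack $X\setminus y^0$ into parts that fit in $B'$, opening a new part whenever the next placement does not fit. Every closed part uses more than half of some positive $B'_i$, so there are at most $1+2\sum_iW_i$ parts. Add $X\cap y^0$ to the first part. Each part is a feasible decision, so its contributions to $F(X)$ total at most $\pi^{OPT}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[F(X)\mathbf 1_{\mathcal O}]\le\pi^{OPT}\,\mathbb E\Big[\Big(1+2\sum_iW_i\Big)\mathbf 1_{\mathcal O}\Big]\le\pi^{OPT}\cdot4m\cdot\frac{\sqrt{m\gamma}}{\epsilon}=\epsilon\pi^{OPT}.
$$

Step 3 loses a further factor $1-\epsilon$, and $(1-\epsilon)\big(\frac{1-4\epsilon}{D+1}-\epsilon\big)\ge\frac1{D+1}-4\epsilon$. ∎

This proves the first part of Theorem 1.

## 4 Approximation with many nodes

Now let $m$ be arbitrary and $c\ge0$. The algorithm is a continuous greedy method [3] that calls Section 3 for one node at a time. Put $\rho=1/(D+1)-4\epsilon$ and $T=\lceil m/\epsilon\rceil$. Scenario indices on the data are now shown, and pairs $(k,\ell)$ with $d_{k\ell}=0$ are ignored.

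Start with discount factors $u_{k\ell}=1$. In each round $t=1,\dots,T$ do the following.

1. For each node $i$, apply Lemma 4 to that node alone, with the full demands and unit profits $q_{k\ell}u_{k\ell}$. Let the resulting plan earn expected fixed charges $C_{it}\ge0$ and meet the fraction $f_{itk\ell}$ of demand $d_{k\ell}$.
2. Multiply $u_{k\ell}$ by $\prod_i(1-f_{itk\ell}/T)$.

At the end, each node independently adopts one of its $T$ plans, chosen uniformly. Where the amounts offered to a class exceed its demand, they are scaled down. Throughout, the fractions can be rounded down to polynomially many bits at negligible loss.

**Lemma 5** *This algorithm has ratio $1-e^{-1/(D+1)}-5\epsilon$.*

*Proof.* With $u$ taken after round $t$, define

$$
\Phi_t=\frac1T\sum_i\sum_{t'\le t}C_{it'}+\sum_{k,\ell}p_kq_{k\ell}d_{k\ell}(1-u_{k\ell}).
$$

For numbers $f_i\in[0,1]$ one has $\min\{1,\sum_if_i\}\ge1-\prod_i(1-f_i)$. The expected fraction of $d_{k\ell}$ met by the adopted plans is therefore at least

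$$
1-\prod_i\Big(1-\frac1T\sum_tf_{itk\ell}\Big)\ge1-\prod_i\prod_t\Big(1-\frac{f_{itk\ell}}T\Big).
$$

So, given the plans, the expected profit is at least $\Phi_T$.

Consider round $t$, with $u$ taken at its start. An optimal solution of (NSP) gives a feasible plan for every node. Together these plans meet at most $d_{k\ell}$ of each demand, so their total discounted profit is at least

$$
\pi^{OPT}-\sum_{k,\ell}p_kq_{k\ell}d_{k\ell}(1-u_{k\ell})\ge\pi^{OPT}-\Phi_{t-1}.
$$

Hence the total discounted profit $R_t$ of the computed plans has conditional expectation at least $\rho(\pi^{OPT}-\Phi_{t-1})$.

Let $\Delta=\sum_if_{itk\ell}/T\le\epsilon$. Step 2 lowers $u_{k\ell}$ by at least $u_{k\ell}(\Delta-\Delta^2)\ge(1-\epsilon)u_{k\ell}\Delta$. Thus $\Phi_t-\Phi_{t-1}\ge(1-\epsilon)R_t/T$. Starting from $\Phi_0=0$, induction gives

$$
\mathbb E[\pi^{OPT}-\Phi_T]\le\Big(1-\frac{(1-\epsilon)\rho}T\Big)^T\pi^{OPT}\le e^{-(1-\epsilon)\rho}\,\pi^{OPT}.
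$$

The lemma follows because $(1-\epsilon)\rho\ge1/(D+1)-5\epsilon$. ∎

This proves the first part of Theorem 2.

## 5 Hardness of approximation

In the instances below, each scenario gives every relevant version a colour. A node earns about $D+1$ if its loaded versions always share a colour, and about 1 if their colours are independent.

Let $K\ge D$ be a large constant power of 3, and put $N=K^3$.

**Definition 2** *A colour system consists of finite sets $U$ and $\Sigma$ and an explicit distribution over tests. A test specifies, for each position $h=1,\dots,D+N$, an element $u_h\in U$ and a map $\chi_h:\Sigma\to\{1,\dots,K\}$. A labelling is a map $A:U\to\Sigma$. It gives position $h$ the colour $\chi_h(A(u_h))$.*

- *The system is aligned if there are $K$ labellings such that, in every test, each gives all positions one colour and these $K$ colours are distinct.*
- *The system is scrambled if, for any labellings $A_1,\dots,A_{D+N}$, the vector $(\chi_h(A_h(u_h)))_h$ is within total variation distance $K^{-2}$ of uniform.*

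The next lemma uses the multi-prover method of Feige [9], with the colour symmetry exploited in [10].

**Lemma 6** *From a Boolean formula one can construct in polynomial time a colour system that is aligned if the formula is satisfiable and scrambled otherwise.*

*Proof.* By Petrank [16], one can construct a graph that is 3-colourable if the formula is satisfiable. Otherwise every 3-colouring leaves at least a fixed positive fraction of its edges monochromatic.

Consider the following game. One prover receives a random edge and answers with a proper colouring of its ends by elements of $\mathbb Z_3$. A second prover receives a random end of that edge and answers with a colour. They win if the answers agree. In the unsatisfiable case the value of the game is bounded away from 1. By Raz's theorem [18], a sufficiently large constant number $r\ge\log_3K$ of parallel repetitions then gives value at most $\delta=K^{-3}(D+N)^{-2}$.

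Let $U$ and $\Sigma$ be the questions and answers of the first prover in the repeated game. For questions $u$ and $\omega$ to the two provers, let $\psi_{u\omega}:\Sigma\to\mathbb Z_3^r$ give the winning answer of the second prover. Fix a subgroup $\Gamma\subseteq\mathbb Z_3^r$ of order $K$ and identify it with $\{1,\d\ldots,K\}$.

To draw a test, draw $\omega$, and then draw the $u_h$ independently from their conditional distribution given $\omega$. Also draw a uniformly random map $f:\mathbb Z_3^r\to\Gamma$ satisfying $f(\alpha+g)=f(\alpha)+g$ for all $g\in\Gamma$. Set $\chi_h=f\circ\psi_{u_h\omega}$. There are polynomially many tests.

Suppose the graph has a proper colouring, and let $\alpha(\omega)$ be its restriction to $\omega$. For $g\in\Gamma$, shift the colouring in each repetition by the corresponding coordinate of $g$. The resulting labelling gives every position the colour $f(\alpha(\omega))+g$. The system is aligned.

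In the unsatisfiable case put $\alpha_h=\psi_{u_h\omega}(A_h(u_h))$, and let $h\ne h'$. The first prover can play $A_h$. The second can sample $u_{h'}$ and a uniform $g\in\Gamma$, and answer $\alpha_{h'}+g$. So $\alpha_h$ and $\alpha_{h'}$ lie in the same coset of $\Gamma$ with probability at most $K\delta$. With probability at least $1-K^{-2}$ all the cosets are distinct. Conditional on any such questions, the colours $f(\alpha_h)$ are independent and uniform. ∎

A colour system defines a single node instance $I$ as follows. There are no storage limits, $c=0$, $a=0$, $q=1$, and every capacity is 1. For each position $h$ and each $u\in U$ there is a subservice $(h,u)$ with version set $\Sigma$. The scenarios are the tests.

In a given test only the subservices $(h,u_h)$ have demand, and version $\sigma$ of such a subservice has colour $\chi_h(\sigma)$. Each test has its own customer classes, which have zero demand in all other tests. Put $\delta_g=(D+1)^{-g}/N$.

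- Positions $h\le D$ are *large*. For each colour $g$, position $h$ has a class with demand 1, served by its versions of colour $g$. Such a version requires $1-(D-1)\delta_g$ of resource $h$ and $\delta_g$ of every other resource.
- The other $N$ positions are *small*. Each has one class with demand $K/N$, served by its versions of colour $K$. Every version requires $1/N$ of each resource.

Subservices outside the test require 1 of each resource if their position is large, and $1/N$ otherwise. For $D=1$, therefore, no requirement depends on the test. The total demand in every scenario is $W=(D+1)K$.

The $D$ large positions fit together when they share a colour, and so do the $N$ small positions. A large version of colour $g$ leaves only $(D-1)\delta_g$ of its own resource. Every small version, and every large version of lower colour, needs at least $(D+1)\delta_g$ of each resource. Thus the node can install small versions, or large versions of one colour, and no other combination.

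**Lemma 7** *If the system is aligned, $I$ has $K$ plans that together meet demand $W-D$ in every scenario, and $\pi^{OPT}\ge D+1-D/K$. If it is scrambled, then $\pi^{OPT}\le1+\eta$, where $\eta=(D^3+2)/K$.*

*Proof.* In the aligned case each of the $K$ labellings gives a first stage decision. In a test, the one with colour $K$ installs the small versions and meets demand $K$. Each of the others installs the large versions and meets the $D$ classes of its own colour. The total is $K+D(K-1)=W-D$, and some plan earns at least the average.

In the scrambled case it may be assumed that every subservice is loaded. Let $\xi$ be $K/N$ times the number of small positions with colour $K$. The second stage profit is a function of the colour vector with values in $[0,K]$. It is at most

$$
\max\{1,\xi\}+D\cdot\mathbf 1[\text{two large positions share a colour}].
$$

For a uniform colour vector, $\xi$ has mean 1 and variance at most $K/N=K^{-2}$. The expected profit is then at most $1+1/K+D^3/K$. The distance from uniformity adds at most $1/K$. ∎

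Lemmas 6 and 7, with $K$ large, complete the proof of Theorem 1. Nodes with no versions can be added to reach any fixed $m$.

The same instance shows that Corollary 1 is tight, with no complexity assumption. Let $|U|=1$, $\Sigma=\mathbb Z_K$ and $\chi_h(\sigma)=\sigma+\zeta_h$, where the $\zeta_h$ are independent and uniform. This system is scrambled, so $\pi^{OPT}\le1+\eta$. In each scenario of (3), choose uniformly among the $K$ decisions that give all positions one colour. Every version is then chosen with probability $1/K$, whatever the scenario. Hence $\pi(Z_0)\ge D+1-D/K$.

The network result uses Feige's theorem on maximum coverage [9] in the following form; see also [11]. For every $\epsilon>0$ one can construct from a formula, in polynomial time, an integer $t$ and a family $\mathcal F$ of subsets of a set $E$ with two properties.

- If the formula is satisfiable, some $t$ members of $\mathcal F$ cover $E$.
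- Otherwise, for every $x$, any $x$ members cover at most a fraction $1-e^{-x/t}+\epsilon$ of $E$.

The usual statement has $(1-1/t)^x$ and restricts $x/t$ to an arbitrary fixed range. The form above follows because $t$ may be taken large, and the bound is trivial for $x/t\ge\ln(1/\epsilon)$.

*Proof of hardness in Theorem 2.* Construct $I$ and $(E,\mathcal F,t)$ from the same formula, and take $Kt$ copies of the node of $I$. Split each class $\ell$ into classes $(\ell,e)$, $e\in E$, with demand $d_{k\ell}/|E|$. Replace each version $v$ by versions $(v,C)$, $C\in\mathcal F$, with the same requirements. Version $(v,C)$ serves $(\ell,e)$ when $\ell\in L(v)$ and $e\in C$.

Suppose the formula is satisfiable. Assign one node to each pair consisting of one of the $K$ plans of Lemma 7 and one of the $t$ covering sets. The node follows that plan, using that set in all its versions. Every class met by one of the plans is then fully met, so $\pi^{OPT}\ge W-D$.

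Suppose the formula is unsatisfiable, and take any solution. Let $\nu_{k\ell}$ be the number of nodes that, in scenario $k$, install a version $(v,C)$ with $\ell\in L(v)$. If the sets $C$ are ignored, the loading and installation decisions of each node are feasible for $I$. Lemma 7 therefore gives

$$
\sum_{k,\ell}p_kd_{k\ell}\,\nu_{k\ell}\le Kt(1+\eta).
$$

The weights $p_kd_{k\ell}$ sum to $W=(D+1)K$. By the coverage bound and Jensen's inequality, the profit is at most

$$
\sum_{k,\ell}p_kd_{k\ell}\big(1-e^{-\nu_{k\ell}/t}+\epsilon\big)\le W\big(1-e^{-(1+\eta)/(D+1)}+\epsilon\big).
$$

As $K$ grows and $\epsilon$ decreases, the ratio of this bound to $W-D$ tends to $1-e^{-1/(D+1)}$. ∎

It remains to treat one version per subservice, where the first stage is constrained only by storage. For a regular graph with $n$ vertices, let $e(A,A')$ be the probability that a random directed edge runs from $A$ to $A'$. The *Small-Set Expansion Hypothesis* [17] states that for every $\eta>0$ there is $\beta>0$ for which the following cases are NP-hard to distinguish.

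- Some set $T$ of $\beta n$ vertices has $e(T,T)\ge(1-\eta)\beta$.
- Every such set has $e(T,T)\le\eta\beta$.

**Theorem 4** *Under the Small-Set Expansion Hypothesis, approximating (NSP) within any constant above $1/2$ is NP-hard, even with one node, one resource, and one version and class per subservice.*

*Proof.* For small $\epsilon>0$, put $M=\lceil\epsilon^{-3}\rceil$ and $\eta=\epsilon/(9M)$, and take $\beta$ from the hypothesis. Assume $\beta n\ge2$. A random set of that size has expected $e(T,T)\ge\beta^2/2$, so it may also be assumed that $\beta\le2\eta$. Let $\Lambda$ be the transition matrix of the random walk on the graph, and put $R=\lceil\epsilon/\beta\rceil$.

The node has capacity 1 and storage $\beta n$. As before, $c=a=0$ and $q=1$. One subservice takes no storage and has requirement 1 and demand 1. Each vertex $j$ gives a subservice with storage 1 and requirement $1/n$. A scenario is a uniform tuple $(o_1,\dots,o_R)$ of vertices, and gives $j$ the demand $\sum_h\Lambda(o_h,j)/(\beta R)$.

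It is optimal to load the first subservice and a set $T$ of exactly $\beta n$ vertices. The profit in a scenario is then

$$
\max\Big\{1,\ \frac1R\sum_hf(o_h)\Big\},\qquad f(o)=\frac1\beta\sum_{j\in T}\Lambda(o,j),
$$

and $f$ has mean 1.

In the first case take the promised $T$. With probability at least $1-\beta R$ no $o_h$ lies in $T$, and the profit is at least 1. Otherwise the profit is at least $\frac1R\sum_hf(o_h)\mathbf 1_T(o_h)$. This quantity vanishes on the former event and has mean $e(T,T)/\beta$. Hence $\pi^{OPT}\ge2-\beta R-\eta\ge2-2\epsilon$.

In the second case take any $T$, and let $A=\{o:f(o)>1/(M\beta)\}$. Then $|A|\le M\beta n$. Split $A$ into at most $3M$ parts and $T$ into at most 3 parts, each of at most $\beta n/2$ vertices. Any two parts lie in a common set of $\beta n$ vertices. So $e(A,T)\le9M\eta\beta$, which says that $f\mathbf 1_A$ has mean at most $\epsilon$.

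The remainder $f-f\mathbf 1_A$ has mean at most 1 and second moment at most $1/(M\beta)$. Its average over the tuple has standard deviation at most $(M\beta R)^{-1/2}\le\epsilon$. Thus $\pi^{OPT}\le1+2\epsilon$. ∎

## 6 Conclusions

This paper determines the approximability of stochastic service provision when software versions are chosen before demand is known and installation is decided afterwards. The threshold is $1/(D+1)$ on any fixed number of nodes. On an arbitrary network with nonnegative fixed charges it is $1-e^{-1/(D+1)}$.

The approach proposed in [7] was to solve deterministic fixed charge problems inside a scenario decomposition. For this model, combined with enumeration, rounding and continuous greedy, it comes arbitrarily close to both thresholds. No randomized polynomial time method exceeds them by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three special cases are not settled here. With one version per subservice, the threshold $1/2$ rests on the Small-Set Expansion Hypothesis, and no matching hardness is proved for arbitrary networks. For $D\ge2$, the hard instances have random installation requirements, so better ratios may be possible when only demand is random. Finally, the exact duality gap is established only without storage limits.
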